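# Reach and Frequency for Every Subset of Publishers Via Self-checking Summaries: A Quasi-polynomial Interactive Solution under Per-publisher Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A campaign on $k$ publishers has $2^k$ subsets of publishers whose reach and frequency an advertiser may wish to compare. Published differentially private methods that serve all of them, with no assumption on the audience, need $\exp(k^{\Omega(1)})$ users or time.

This paper gives an interactive solution of quasi-polynomial cost. It provides $(\epsilon,\delta)$-differential privacy for one user's data at one publisher. For fixed $\epsilon$ and maximum frequency, $n=\exp(O(\log^7k))$ users suffice for additive error $n/k$, with $\delta$ any fixed inverse power of $n$ and time polynomial in $n$ per query. Reports come from a public summary that can check its own accuracy on any subset. A failed check triggers a rerun on the private data, and the total number of reruns is quasi-polynomial however many subsets are queried. Each user's cross-publisher record must be processed in one place, but different users' records are never pooled. For protocols of this kind, with the same error, $\epsilon\le1$ and $\delta\le n^{-5}$, we show that $\exp(\Omega(\log^2k))$ users are necessary.

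## 1 Introduction

Budget decisions depend on comparisons between sets of publishers. Peng et al. (2020) call the ability to make such comparisons *flexible reporting*. In their Vector of Counts (VoC) solution, each publisher releases a differentially private (DP) summary, and the advertiser merges any subset of the summaries. This works well for two publishers. For many publishers, their unbiased estimator has an unusable variance, and their Sequential VoC is biased when user activity is correlated.

They close by proposing a hybrid: answer from public summaries, look for signs of bias, and rerun an accurate global computation when in doubt. No guarantee is given for this proposal. Can a public check be reliable for every audience? Can a rerun improve later answers, so that reruns eventually cease? Can both be done at a cost far below $2^k$?

We answer all three questions positively. We keep their unit of privacy, which is one user at one publisher, and allow a negligible $\delta$.

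The number of users that a subset misses is a conjunction query, so flexible reporting is an instance of the private release of marginals. The table compares published approaches for constant accuracy and constant $\epsilon$.

| Solution | Users | Time | Protected unit | Queries served |
|---|---|---|---|---|
| Hardt and Rothblum (2010) | $\mathrm{poly}(k)$ | $2^{O(k)}$ | whole record | all |
| Thaler et al. (2012) | $2^{\tilde O(\sqrt k)}$ | $2^{\tilde O(\sqrt k)}$ | whole record | all |
| Hardt et al. (2012) | $2^{\tilde O(k^{1/3})}$ | $2^{\tilde O(k^{1/3})}$ | whole record | most, under a given distribution |
| Randomized response with population recovery (Polyanskiy et al. 2017, De et al. 2017) | $2^{\Theta(k^{1/3})}$ | $2^{O(k^{1/3})}$ | one entry | all |
| This paper | $2^{O(\log^7k)}$ | $2^{O(\log^7k)}$ | one entry | all, with reruns |

Adding fresh noise to each answer is not an alternative, since $n$ users then support only about $n^2$ queries. Ghazi et al. (2022) study our privacy unit under the name per-attribute DP. They reduce the number of users by polynomial factors, but their methods for marginals optimize over distributions on all $2^k$ records. To our knowledge, no bound of $\exp(k^{o(1)})$ on both users and time was known under this privacy unit, even with access to the raw data at every query. We do not improve the bounds for whole-record privacy.

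The solution rests on a division of labor. Whether a subset reaches a user can depend on a single entry, so this fact cannot be published. Whether it reaches the user *many times* is insensitive to any one entry, and can be learned privately for each individual. The remaining users have few exposures, and a polynomial of low degree counts them. Two further polynomials reveal whether users were misclassified. If they were, a rerun corrects some of them, and each user can be corrected only a bounded number of times.

Several ingredients come from earlier work.

- Chebyshev polynomials were applied to unions by Linial and Nisan (1990), and to private release by Thaler et al. (2012). A different split into light and heavy records appears in the learning algorithm of Diakonikolas et al. (2025).
- Our per-user learner uses Winnow updates (Littlestone 1988). Private estimation with relative error and polylogarithmic additive error is due to Ghazi et al. (2025). Nikolov and Tang (2026) answer adaptive linear queries with an algorithm that also arranges coordinates in layers.
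- The privacy proof combines individual charging (Gupta et al. 2010, Kaplan et al. 2021, Cohen and Lyu 2023) with the subsampling argument of Ghazi et al. (2024).
- The requirement to answer correctly or abstain, with few abstentions, follows Li et al. (2008).

The error bounds of the existing learners are too large for our construction. Section 5 explains why, and how the obstacle is removed.

Section 2 sets up the problem. Sections 3 and 4 give the summarizing and estimation algorithms, and Section 5 selects their one free parameter. Section 6 states the main theorem and its consequences. Section 7 gives the lower bound, and Section 8 concludes. All proofs are in the appendix.

## 2 Problem description: flexible reporting under per-publisher differential privacy

### 2.1 Raw dataset

There is a common ID space of $n$ users, a set $[k]$ of $k\ge2$ publishers, and a maximum frequency of interest $q\ge1$.

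**Definition 1 (Raw dataset).** *The entry $f_{uj}\in\{0,\dots,q\}$ is the number of exposures of user $u$ at publisher $j$, capped at $q$. The vector $f_u=(f_{u1},\dots,f_{uk})$ is the record of user $u$. For $S\subseteq[k]$, the total frequency is $m_u(S)=\sum_{j\in S}f_{uj}$.*

Capping changes no total below $q$, and keeps every other total at $q$ or above. The records are arbitrary. For any vector $v$ we write $v(S)=\sum_{j\in S}v_j$.

### 2.2 Differential privacy

**Definition 2 (Per-publisher DP).** *A protocol is $(\epsilon,\delta)$-DP if, for every adaptive advertiser, every two datasets $f,f'$ that differ in one entry, and every set $E$ of transcripts,*
$$P_f(E)\le e^\epsilon P_{f'}(E)+\delta .$$

One budget covers the entire interaction. Throughout, $0<\epsilon\le1$ and $0<\alpha,\beta,\delta\le1/3$.

### 2.3 Outputs

Let $\mathcal G$ be a nonempty public family of sets of users, fixed in advance. Its members, called slices, may be demographic groups or simply the whole ID space.

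**Definition 3 (Reports).** *A query is a pair $(S,G)$ with $S\subseteq[k]$ and $G\in\mathcal G$. Let $r_t(S,G)=\#\{u\in G:m_u(S)=t\}$. A report $(\hat r_0,\dots,\hat r_{q-1})$ is $\alpha$-accurate if*
$$\sum_{t=0}^{q-1}|\hat r_t-r_t(S,G)|\le\alpha n .$$

The union reach is $|G|-r_0$, and the reach at frequency $q$ or more is $|G|-\sum_{t<q}r_t$. An accurate report gives both within $\alpha n$.

### 2.4 Local, global and user-local solutions

In the local solution of Peng et al. (2020), a message depends on one publisher's data. In a global solution it may depend on all the data. Our solution belongs to a third class.

**Definition 4 (User-local protocol).** *A protocol is user-local if every message that uses private data is computed from one user's record, that user's private coins, and the public transcript so far. Messages are discrete, and any finite number of rounds is allowed.*

A global system can run such a protocol. So can the users' own devices, if they record their exposures, and then no trusted party is needed. Publishers acting separately cannot run it.

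## 3 Summarizing algorithm: moment table and tracker

The algorithms depend on an even integer $d$, called the degree, which is selected in Section 5. The other parameters are functions of $d$ and the inputs:
$$
\begin{gathered}
a=\frac{\alpha}{24q},\qquad \gamma=\frac{\epsilon}{20},\qquad b=\frac{8k^d}{\epsilon},\qquad \mu=\frac{a}{(kq)^d},\\
\tau=\lceil8\ln(ekq)\rceil,\qquad L=\lfloor\log_2(kq)\rfloor+1,\qquad H=\tau L,\\
B^+=\lceil2kH/\mu\rceil,\qquad B^-=\lceil4kH/a\rceil,\\
\eta=\frac{\delta}{6B^+},\qquad\lambda=8H+8\ln(2/\delta)+4,\\
K=qL\max\{H\ln(1/\eta),\ \lambda\ln B^-\},\qquad R=1088K/\gamma .
\end{gathered}\tag{1}
$$
Here $B^+$ and $B^-$ are budgets for two kinds of rerun, and $K$ is the additive resolution of the tracker defined below.

Each user's summary has two parts, generated with independent coins.

### 3.1 Moment table

The first part is released once.

> **Algorithm 1: Moment table of user $u$**
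>
> **Input:** The record $f_u$.
>
> **for** $i=1$ to $d$ and each tuple $J=(j_1,\dots,j_i)\in[k]^i$ **do**
>
> &emsp;Release an independent $N_{u,J}\in\{-b,b\}$ with mean $f_{uj_1}\cdots f_{uj_i}/q^i$.

For a polynomial $P(m)=\sum_{i=0}^dc_im^i$, define $\|P\|=\sum_i|c_i|$ and
$$\widehat P_u(S)=c_0+\sum_{i=1}^dc_iq^i\sum_{J\in S^i}N_{u,J}.\tag{2}$$

**Proposition 1.** *Algorithm 1 is $(\epsilon/2,0)$-DP. For fixed $P$ and $S$, the estimate (2) has mean $P(m_u(S))$ and absolute value at most $\|P\|(kq)^db$.*

### 3.2 Tracker

The second part is a public weight vector $w_u$. It is trained so that $w_u(S)/\gamma$ indicates the order of magnitude of $m_u(S)$. Training uses random tests with probabilities
$$
p^+(z)=\min\{1,\ \eta e^{z/(qH)}\},\qquad
p^-(z)=\min\Big\{\frac12,\ \frac{e^{z/(q\lambda)}-1}{B^-}\Big\}\qquad(z>0),
$$
and $p^+(z)=p^-(z)=0$ for $z\le0$. We drop the subscript $u$ when one user is discussed.

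> **Algorithm 2: Tracker of one user**
>
> **Private initialization:** Independently for each $j$, set $g_j=f_j$ with probability $\gamma$, and $g_j=0$ otherwise.
>
> **Public initialization:** Put every publisher $j$ in layer 1, with $w_j=1/k$.
>
> **Input of a rerun:** A set $S$ and a direction, up or down. At most $B^+$ up reruns and $B^-$ down reruns are accepted.
>
> 1. For $i=1,\dots,L$, let $A_i$ be the members of $S$ now in layer $i$.
> 2. Test each $A_i$ independently. The test is a *hit* with probability $p^+(g(A_i)-4w(A_i))$ in an up rerun, and $p^-(w(A_i)/4-g(A_i))$ in a down rerun. Release the $L$ outcomes.
> 3. For each hit, double (up) or halve (down) the weights in $A_i$.
> 4. Each publisher that has now taken part in $\tau$ hits in its layer moves to the next layer, and its weight is reset to $1/k$. A publisher that leaves layer $L$ is instead *retired*, with weight zero.

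Anyone can compute the weights and layers from the released outcomes.

**Proposition 2 (Progress of the tracker).** *In every execution:*

1. *Each publisher takes part in at most $H$ hits, and the user has at most $kH$ hits in total.*
2. *Every retired publisher has $g_j=0$.*
3. *If $g(S)\ge4w(S)+K$, an up rerun on $S$ produces a hit with certainty. If $g(S)\le w(S)/4-K$, a down rerun on $S$ produces a hit with probability at least $1/2$.*

**Proposition 3 (Privacy of the tracker).** *Algorithm 2 is $(\epsilon/2,\delta)$-DP for every adaptive sequence of reruns.*

## 4 Estimation algorithm with a public check

### 4.1 Basic ideas

Fix $S$, and write $m_u=m_u(S)$. Define the public scale
$$Z_u=8\,(w_u(S)+K)/\gamma .$$
Call user $u$ *light* if $w_u(S)<16K$, which is equivalent to $Z_u<R/8$. Call the user *heavy* otherwise. We presume that heavy users have frequency at least $q$, and we count light users with polynomials.

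For this we require
$$d-q+1\ \ge\ \sqrt R\,\big(q\ln R+\ln(2/a)\big),\tag{3}$$
which is assumed in the rest of this section.

**Proposition 4.** *For each $t\in\{0,\dots,q-1\}$ there is an explicit polynomial $P_t$ of degree at most $d$, with $\|P_t\|\le(6q)^d$, such that for all integers $m\ge0$,*
$$\big|P_t(m)-\mathbf 1[m=t]\big|\le a+(4m/R)^d .$$

Two things can go wrong. A light user may have a large frequency, where $P_t$ is huge. A heavy user may have a small frequency and be miscounted. These are measured by
$$V^+=\sum_{u=1}^n\Big(\frac{m_u}{2Z_u}\Big)^d,\qquad V^-=\sum_{u\text{ heavy}}\Big(1-\frac{m_u}{4Z_u}\Big)^d .$$
Call a user *underestimated* if $m_u\ge Z_u$. Call a user *overestimated* if the user is heavy and $m_u\le Z_u/136$.

**Proposition 5 (Meaning of the check).** *For any nonnegative weights, any query $(S,G)$ and any $t<q$,*
$$\Big|\sum_{u\in G\text{ light}}P_t(m_u)-r_t(S,G)\Big|\le an+V^++2V^- .\tag{4}$$
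*Moreover,*
$$V^+\le an+(kq)^d\,\#\{\text{underestimated users}\},\tag{5}$$
$$V^-\le an+V^++\#\{\text{overestimated users}\}.\tag{6}$$

Small values of $V^\pm$ thus bound the bias, and large values show that many trackers have something to learn. Each summand of $V^\pm$ is a polynomial in $m_u$ with public coefficients. Applying (2) to it gives public estimates $\widehat V^\pm$.

### 4.2 Formal description

> **Algorithm 3: Report on a query**
>
> **Input:** A query $(S,G)$ and the public summaries.
>
> **repeat**
>
> &emsp;Compute $\widehat V^+$ and $\widehat V^-$ from the current weights.
>
> &emsp;**if** $\widehat V^+>3an$, request an up rerun on $S$ from all trackers;
>
> &emsp;**else if** $\widehat V^->8an$, request a down rerun on $S$ from all trackers;
>
> &emsp;**else return** $\hat r_t=\sum_{u\in G\text{ light}}(\widehat{P_t})_u(S)$ for $t=0,\dots,q-1$.
>
> If a request would exceed its budget, return *failure*.

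We say that $S$ *passes the check* when $\widehat V^+\le3an$ and $\widehat V^-\le8an$. Such a query involves no access to private data. The weights carry over from one query to the next.

## 5 Selection of the degree

Condition (3) is circular. The degree must exceed $\sqrt K$, while $K$ grows with $\ln B^+$, which is about $d\ln(kq)$. The number of users is also exponential in $d\ln(kq)$. A meaningful guarantee has $\delta\ll1/n$, so $\ln(1/\delta)$ is at least of that order too.

The error bounds of Ghazi et al. (2025), and of the layered algorithm of Nikolov and Tang (2026), contain the product of $\ln(1/\delta)$ and the logarithm of the number of queries. Such a product would make $K$ at least quadratic in $d$, and (3) would have no solution.

The two directions of rerun are treated differently for this reason.

- A few underestimated users can spoil a report, so up reruns may be numerous. Their tests are monotone in the data, and subsampling reduces their cost to the *sum* $\ln B^++\ln(1/\delta)$.
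- Down tests do pay a product, $\ln(1/\delta)\ln B^-$. However, an overestimated user adds at most one to $V^-$, so $B^-$ does not depend on $d$.

As a result, $K$ is only linear in $d$ and $\ln(1/\delta)$. Put
$$\ell=\ln\frac{kq\ln(1/\delta)}{\alpha\epsilon},\qquad\Gamma=\frac{q^3\ell^7}{\epsilon}.\tag{7}$$

**Proposition 6.** *For a sufficiently large absolute constant $C_1$, the smallest even integer $d\ge C_1\big(\Gamma+\sqrt{\Gamma\ln(1/\delta)}\big)/\ell$ satisfies (3).*

We use this degree from now on.

## 6 Some properties of the solution

**Theorem 1 (Flexible reporting).** *There is an absolute constant $C$ with the following property. With $\Gamma$ as in (7), let*
$$Q=\exp\Big(C\big(\Gamma+\sqrt{\Gamma\ln(1/\delta)}\big)\Big),$$
*and suppose that $n\ge Q\ln(|\mathcal G|/\beta)$. Then Algorithms 1–3 form a user-local protocol such that, for every dataset and every adaptive sequence of queries of any length:*

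1. ***Privacy.*** *The whole transcript is $(\epsilon,\delta)$-DP in the sense of Definition 2.*
2. ***Accuracy.*** *With probability at least $1-\beta$, failure is never returned, and at all times every subset that passes the check has an $\alpha$-accurate report on every slice.*
3. ***Cost.*** *There are at most $Q$ reruns in total. Each user releases at most $Q$ bits. A query, including its reruns, takes at most $nQ$ operations on real numbers and coin tosses.*

The square root on $\ln(1/\delta)$ allows $\delta$ to be far below $1/n$.

**Corollary 1.** *Fix $q,\epsilon,\beta,|\mathcal G|$ and any $c>0$. There is a constant $C'$ such that Theorem 1 applies with $\alpha=\min\{1/3,1/k\}$, $n=\lceil\exp(C'\ln^7k)\rceil$ and $\delta=n^{-c}$, and with $Q\le n$.*

The reruns can also be spent in advance, after which the raw data can be deleted.

**Corollary 2 (Frozen summaries).** *Assume the conditions of Theorem 1.*

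1. *Let $\mathcal W$ be any list of subsets. At most $(Q+1)|\mathcal W|$ queries produce a summary that, with probability $1-\beta$, gives $\alpha$-accurate reports for all of $\mathcal W$ without further reruns.*
2. *Let $\theta\in(0,1)$, and suppose we can sample from a distribution on subsets. Then $O(Q\ln(Q/\beta)/\theta)$ queries produce a summary that, with probability $1-2\beta$, passes the check on at least a $1-\theta$ fraction of the distribution and is $\alpha$-accurate wherever it passes.*

In part 1, $\mathcal W$ may contain all $2^k$ subsets. The search for failing subsets then takes exponential time, although it uses only public information. The number of users, their work and the size of the final summary do not change.

**Corollary 3 (Marginals).** *For records in $\{0,1\}^k$ with one attribute as the unit of privacy, Theorem 1 with $q=1$ holds for all $3^k$ conjunctions of attributes and negated attributes, after a change in $C$.*

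This covers, for example, the number of users reached by all publishers in one set and by none in another.

## 7 A lower bound for user-local solutions

No amount of interaction makes the number of users polynomial in $k$ and $1/\alpha$. The proof uses a planted parity, as in statistical query lower bounds (Feldman et al. 2015). Gupta et al. (2011) obtained a related barrier for whole-record privacy.

**Theorem 2.** *Let $q=1$, let $1\le s\le k/2$ be an integer, and let $\alpha\le2^{-s-4}$, $\epsilon\le1$ and $\delta\le\min\{1/3,n^{-5}\}$. Suppose that the transcript of an $(\epsilon,\delta)$-DP user-local protocol gives, for each dataset and each $S$, the reach of $S$ within $\alpha n$ with probability at least $0.9$. Then*
$$n\ge\frac15\left(\frac{\lfloor k/(2s)\rfloor}{8}\right)^{s/2}.$$

The theorem applies to an online protocol by querying every subset. For $\alpha=1/k$, fixed $\epsilon\le1$ and $\delta=n^{-5}$, the number of users needed by user-local protocols therefore lies between $\exp(\Omega(\log^2k))$ and $\exp(O(\log^7k))$.

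## 8 Concluding remarks

The hybrid of public summaries and occasional reruns suggested by Peng et al. (2020) can be made rigorous with no model of user behavior. The bias has a public bound, every rerun makes lasting progress with high probability, and the cost is quasi-polynomial in the number of publishers.

The result is asymptotic. Its constants and its exponent are far too large for deployment, and the error is measured against the whole ID space. The privacy is approximate, and it weakens in the usual way when several entries of a record change together.

Three questions remain open. Does the theorem hold with $\delta=0$? Can the number of reruns be polynomial in $k$? Can a summary that passes the check on every subset be built in quasi-polynomial time?

## Appendix: Proofs

We use the following consequences of (1):
$$K\ge q\ln(1/\eta)\ge qd/2,\qquad K\ge16,\qquad R\ge\max\{544^2,\,2q+2\},\qquad2\eta\le\mu/4.$$
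Together with (3), they give $2^{-d}\le e^{-d/544}\le a$.

**Proof of Proposition 1.** A table entry with mean $y\in[0,1]$ equals $\pm b$ with probability $(1\pm y/b)/2$. Changing $y$ changes either probability by a factor of at most $e^{2/b}$. There are at most $2k^d$ entries, so the privacy loss is at most $4k^d/b=\epsilon/2$.

The mean follows by expanding $m_u(S)^i$ as a sum over $S^i$. The bound on the absolute value follows from $|S^i|\le k^d$. □

**Proof of Proposition 2.** A publisher takes part in at most $\tau$ hits in each of $L$ layers. A hit needs a positive argument of $p^\pm$, so its set is nonempty. This proves part 1.

For part 2, let $\phi(g,w)=g\ln(g/w)-g+w\ge0$, with $0\ln0=0$. The potential of a layer is the sum of $\phi(g_j,w_j)$ over its current members. Consider a hit on a set $A$ in that layer.

- An up hit implies $g(A)>4w(A)$. Doubling changes the potential by $w(A)-g(A)\ln2\le-g(A)/4$.
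- A down hit implies $w(A)>4g(A)$. Halving changes the potential by $g(A)\ln2-w(A)/2\le-g(A)/4$.

A departure from the layer cannot raise its potential. An arrival adds $\phi(g_j,1/k)\le g_j\ln(kq)+1/k$.

Let $M_i$ be the sum of $g_j$ over publishers that ever enter layer $i$, with retirement counted as layer $L+1$. Each publisher leaving layer $i$ took part in $\tau$ hits there. Hence
$$\tau M_{i+1}\le\sum_{\text{hits in layer }i}g(A)\le4\big(M_i\ln(kq)+1\big).$$
If $M_i\ge1$, the right side is at most $\tau M_i/2$. If $M_i=0$, then $M_{i+1}=0$. Thus $M_{L+1}\le kq/2^L<1$. Since $M_{L+1}$ is an integer, it is zero.

By part 2, $g(S)=\sum_ig(A_i)$, and also $w(S)=\sum_iw(A_i)$. Under either hypothesis of part 3, the arguments of the $L$ tests therefore sum to at least $K$. One argument is at least $K/L$, and there $p^+=1$ and $p^-=1/2$. □

**Proof of Proposition 3.** We may fix the adversary's coins. Fix a publisher $j$ and the subsampled values at all other publishers. Let $g$ have $g_j=0$, and let $g'$ agree with $g$ except that $g'_j=c\in\{0,\dots,q\}$. We first show that
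$$P_{g'}(E)\le e^2P_g(E)+\delta\tag{8}$$
for every set $E$ of transcripts.

A transcript determines all tested sets and all weights. Tests that do not contain $j$ have the same probabilities under $g$ and $g'$. Each rerun has at most one test containing $j$. For such a test, write $p$ and $p'$ for its hit probabilities under $g$ and $g'$.

*Up tests containing $j$.* Here $p'\ge p$, so a non-hit is no more likely under $g'$. Call a hit exceptional if $p=0$. In that case the argument under $g'$ is at most $q$, so $p'\le\eta e^{1/H}\le3\eta$. An exceptional hit thus occurs with $P_{g'}$-probability at most $3\eta B^+=\delta/2$.

Every other hit has $p'\le e^{1/H}p$, and there are at most $H$ hits. Without exceptional hits, the up tests contribute a factor of at most $e$ to the comparison of $P_{g'}$ with $P_g$.

*Down tests containing $j$.* Here $p'\le p\le1/2$, so a hit is no more likely under $g'$. The identity
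$$p^-(z)+\frac1{B^-}=\min\Big\{\frac12+\frac1{B^-},\ \frac{e^{\max(z,0)/(q\lambda)}}{B^-}\Big\}$$
gives $p+1/B^-\le e^{1/\lambda}(p'+1/B^-)$. Since $e^{1/\lambda}-1\le2/\lambda$, a non-hit has likelihood ratio
$$\frac{1-p'}{1-p}\le1+2(p-p')\le\exp\Big(\frac4\lambda\Big(p'+\frac1{B^-}\Big)\Big).$$
Let $\Lambda$ be the sum of $p'$ over these tests. There are at most $B^-$ of them, so together they contribute at most $\exp(4(\Lambda+1)/\lambda)$.

Under $g'$, the indicator $I$ of a hit satisfies $\mathrm E[e^{-I}\mid\text{past}]\le e^{-p'/2}$. Hence $\exp\big(\sum(p'/2-I)\big)$, with the sum over these tests so far, is a supermartingale. As $\sum I\le H$, we get $\mathrm E\,e^{\Lambda/2}\le e^H$. By Markov's inequality, $\Lambda\le2H+2\ln(2/\delta)$ except with probability $\delta/2$. In that case $4(\Lambda+1)\le\lambda$, and the down tests contribute at most $e$.

Outside a set of $P_{g'}$-probability $\delta$, each transcript is therefore at most $e^2$ times as likely under $g'$ as under $g$. This proves (8).

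*Subsampling.* When $f_j=c$, the law of the transcript is $D_c=(1-\gamma)P_g+\gamma P_{g'}$. By (8),
$$(1-\gamma)P_g(E)\le D_c(E)\le(1+7\gamma)P_g(E)+\delta .$$
For any two values $c,c'$, it follows that $D_c(E)\le e^{9\gamma}D_{c'}(E)+\delta$, and $9\gamma\le\epsilon/2$. Averaging over the values fixed at the start completes the proof. □

**Proof of Proposition 4.** Let $h=d-q+1$, let $T_h$ be the Chebyshev polynomial of degree $h$, and let $\xi(m)=1+2(q-m)/R$. Define
$$P_t(m)=\frac{T_h(\xi(m))}{T_h(\xi(t))}\prod_{0\le i<q,\ i\ne t}\frac{m-i}{t-i}.$$
For integers $0\le m<q$, this equals $\mathbf 1[m=t]$.

We have $\xi(t)\ge1+2/R$, and $T_h(y)\ge\frac12(y+\sqrt{y^2-1})^h$ for $y\ge1$. By (3),
$$T_h(\xi(t))\ge\tfrac12(1+2/\sqrt R)^h\ge\tfrac12e^{h/\sqrt R}\ge R^q/a .$$
For $m\ge q$, the product in $P_t$ has absolute value at most $m^{q-1}$. If $q\le m\le R$, then $|\xi(m)|\le1$, and so $|P_t(m)|\le a$. If $m>R$, then $|\xi(m)|\le2m/R$ and $|T_h(\xi(m))|\le(4m/R)^h$. In this case
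$$|P_t(m)|\le(m/R)^{q-1}(4m/R)^h\le(4m/R)^d .$$

Finally, $\|\cdot\|$ is submultiplicative. The Chebyshev recurrence gives $\|T_h\|\le3^h$, we have $\|\xi\|\le2$, and the product has norm at most $q^{q-1}$. Hence $\|P_t\|\le6^hq^{q-1}\le(6q)^d$. □

**Proof of Proposition 5.** All summands of $V^\pm$ are nonnegative, because $d$ is even.

A light user has $4m_u/R\le m_u/(2Z_u)$. By Proposition 4, light users contribute at most $an+V^+$ to the error in (4). A heavy user with $m_u<q$ contributes at least $1-qd/(4Z_u)\ge1/2$ to $V^-$. There are thus at most $2V^-$ such users, which proves (4).

In $V^+$, a user who is not underestimated contributes at most $2^{-d}\le a$. Any user contributes at most $(kq)^d$. This proves (5).

In $V^-$, an overestimated user contributes at most one. A heavy user with $Z_u/136<m_u\le4Z_u$ contributes at most $e^{-d/544}\le a$. A heavy user with $m_u>4Z_u$ contributes no more than to $V^+$. This proves (6). □

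**Proof of Proposition 6.** Write $\Delta=\ln(1/\delta)$ and take $C_1\ge3$. All implied constants below are independent of $C_1$. From (1),
$$L=O(\ell),\quad H=O(\ell^2),\quad\ln B^-=O(\ell),\quad\lambda=O(\ell^2+\Delta),\quad\ln(1/\eta)=O(d\ell+\Delta).$$
It follows that $R=O\big(q(d\ell^4+\Delta\ell^3)/\epsilon\big)$ and $\ln R=O(\ell\ln C_1)$. The square of the right side of (3) is then at most
$$O(\ln^2C_1)\Big(\frac{d\,\Gamma}{\ell}+\frac{\Delta\Gamma}{\ell^2}\Big)\le O(\ln^2C_1)\Big(\frac{d^2}{C_1}+\frac{d^2}{C_1^2}\Big).$$
For large $C_1$ this is at most $d^2/4$. Since also $q\le d/2$, condition (3) holds. □

**Proof of Theorem 1.**

*Privacy.* Suppose that an entry of user $u$ changes. Regard the advertiser and all other users as one adversary. The table of $u$ is released first and is $(\epsilon/2,0)$-DP. Given the table, the tracker of $u$ is $(\epsilon/2,\delta)$-DP by Proposition 3. Sequential composition proves part 1.

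*Three events.* Let $B=B^++B^-$ and $Y=(6kq^2)^db$. Call user $u$ *typical* for $S$ if
$$\gamma m_u(S)/2-K<g_u(S)<2\gamma m_u(S)+K .$$
We define three events and bound the probability that each fails.

**$E_1$: for every $S$, at most $\mu n/2$ users are not typical.**

For $y\in[0,1]$ we have $e^y-1\le2y$ and $1-e^{-y}\ge y/2$. Therefore
$$\mathrm E\,e^{g_u(S)/q}\le e^{2\gamma m_u(S)/q},\qquad\mathrm E\,e^{-g_u(S)/q}\le e^{-\gamma m_u(S)/(2q)}.$$
By Markov's inequality, a user is atypical with probability at most $2e^{-K/q}\le2\eta\le\mu/4$. Users are independent, so Hoeffding's inequality gives $P(E_1^c)\le2^ke^{-n\mu^2/8}$.

**$E_2$: at all times and for all $S,G,t$, the estimates $\widehat V^+$, $\widehat V^-$ and $\hat r_t$ are within $an$ of $V^+$, $V^-$ and $\sum_{u\in G\text{ light}}P_t(m_u)$, respectively.**

The weights depend on the tables through the choice of reruns, so we take a union bound over all possible choices. Implement each test by comparing its hit probability with a uniform variable indexed by the user, the rerun number and the layer. Condition on all these variables and on all the vectors $g_u$. The tables are independent of this conditioning.

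Each list of at most $B$ pairs (set, direction) now determines all the weights. There are at most $2^{(k+1)(B+1)}$ such lists. Fix a list, a set $S$, and one of the $q|\mathcal G|+2$ estimates. All polynomials involved are then fixed and have norm at most $(6q)^d$. By Proposition 1, the estimate is a sum of at most $n$ independent terms in $[-Y,Y]$, and it has the required mean. Hoeffding's inequality gives
$$P(E_2^c)\le2^{(k+1)(B+2)}(q|\mathcal G|+2)\,e^{-na^2/(2Y^2)}.$$

**$E_3$: every down rerun in which more than $an$ users have hit probability at least $1/2$ produces more than $an/4$ hits.**

Given the vectors $g_u$ and everything before a rerun, its tests are independent. Hoeffding's inequality gives $P(E_3^c)\le B^-e^{-an/8}$.

Each of $Y$, $B$, $1/a$ and $1/\mu$ is $\exp(O(d\ell))$, and $d\ell=O\big(\Gamma+\sqrt{\Gamma\ln(1/\delta)}\big)$. For large $C$, the assumption on $n$ makes each of the three failure probabilities at most $\beta/3$. Assume from now on that $E_1,E_2,E_3$ hold.

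*Accuracy of a passing subset.* If $S$ passes, then $V^+\le4an$ and $V^-\le9an$. By $E_2$ and (4),
$$|\hat r_t-r_t(S,G)|\le an+an+4an+18an=\alpha n/q .$$
Summing over $t$ shows that the report is $\alpha$-accurate.

*The up budget is not exhausted.* When an up rerun is requested, $V^+>2an$. By (5), more than $\mu n$ users are underestimated. By $E_1$, more than $\mu n/2$ of them are typical. Each of these has
$$g_u(S)>\gamma Z_u/2-K\ge4w_u(S)+K,$$
and so has a hit by Proposition 2. Completing $B^+$ up reruns would produce more than $B^+\mu n/2\ge nkH$ hits. This contradicts part 1 of Proposition 2.

*The down budget is not exhausted.* When a down rerun is requested, $V^+\le4an$ and $V^->7an$. By (6), more than $2an$ users are overestimated. By $E_1$, more than $an$ of them are typical. Each of these has $w_u(S)\ge16K$ and
$$\gamma m_u\le(w_u(S)+K)/17\le w_u(S)/16 .$$
Consequently $g_u(S)<w_u(S)/8+K\le w_u(S)/4-K$. By Proposition 2 and $E_3$, the rerun produces more than $an/4$ hits. Completing $B^-$ down reruns would again produce more than $nkH$ hits.

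Failure is therefore never returned, and part 2 follows.

*Cost.* There are at most $B$ reruns. Each user releases at most $2k^d+LB$ bits. One pass through the loop of Algorithm 3 takes $n\exp(O(d\ell))$ operations, and a query makes at most $B+1$ passes. For large $C$, this proves part 3. □

**Proof of Corollary 1.** Take $C'\ge3$. With the stated parameters, $\ell=O(\ln k+\ln C')$. Hence $\Gamma/\ln n=O(\ln^7C'/C')$, which tends to zero as $C'$ grows, uniformly in $k$. Since $\ln(1/\delta)=c\ln n$, the ratio $\ln Q/\ln n$ also tends to zero. For large $C'$ we thus have $\delta\le1/3$ and $Q\ln(|\mathcal G|/\beta)\le n$. □

**Proof of Corollary 2.** For part 1, cycle through $\mathcal W$ until a full cycle causes no rerun. There are at most $Q+1$ cycles. On the event in part 2 of Theorem 1, every member of $\mathcal W$ passes in the last cycle and has accurate reports.

For part 2, query independent samples until $N=\lceil\ln((Q+1)/\beta)/\theta\rceil$ consecutive samples cause no rerun. The summary takes at most $Q+1$ states, so at most $(Q+1)N$ samples are drawn. A state that fails on more than a $\theta$ fraction of the distribution passes $N$ fresh samples with probability at most $\beta/(Q+1)$. A union bound and Theorem 1 finish the proof. □

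**Proof of Corollary 3.** Replace each record $x$ by $(x,\mathbf 1-x)\in\{0,1\}^{2k}$. A conjunction holds exactly when the coordinates representing the negations of its literals are all zero. Its count is therefore $r_0(S,G)$ for a suitable $S$.

One attribute affects two entries. Apply Theorem 1 with parameters $\epsilon/2$ and $\delta/3$. Two uses of Definition 2 give privacy $\big(\epsilon,(1+e^{\epsilon/2})\delta/3\big)$, and the second parameter is at most $\delta$. □

**Proof of Theorem 2.** We may take $\alpha=2^{-s-4}$. If $\alpha n<1/2$, rounding would give the exact reach with probability $0.9$ on two neighboring datasets with different reach. That would imply $0.9\le0.1e+1/3$, which is false. Hence $n\ge2^{s+3}$.

*Hard distributions.* Let $D=\lfloor k/(2s)\rfloor$. Label $2sD$ publishers by triples $(h,i,v)\in[s]\times[D]\times\{\pm1\}$. We use records that have exactly one nonzero entry $(h,i_h,v_h)$ for each $h$, and no others. Let $U$ be the uniform distribution on these $(2D)^s$ records. For $\sigma\in\{\pm1\}^{s\times D}$, define
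$$\chi_\sigma(x)=\prod_{h=1}^sv_h\sigma_{h,i_h},\qquad U^\sigma_\pm=(1\pm\chi_\sigma)\,U,\qquad S_\sigma=\{(h,i,v):v\sigma_{h,i}=-1\}.$$
Both $U^\sigma_+$ and $U^\sigma_-$ are probability distributions. A record is missed by $S_\sigma$ with probability $2^{1-s}$ under $U^\sigma_+$, and never under $U^\sigma_-$.

Let $\Pi_0$ and $\Pi^\sigma_\pm$ be the laws of the transcript for independent records from $U$ and $U^\sigma_\pm$. Under $U^\sigma_+$, the number of missed users is binomial with mean $32\alpha n\ge16$. By Chebyshev's inequality, it exceeds $2\alpha n$ with probability at least $0.9$. The estimated number of missed users therefore exceeds $\alpha n$ with probability at least $0.8$ under $\Pi^\sigma_+$, and at most $0.1$ under $\Pi^\sigma_-$. For every $\sigma$,
$$\mathrm{TV}(\Pi^\sigma_+,\Pi_0)+\mathrm{TV}(\Pi^\sigma_-,\Pi_0)\ge0.7 .\tag{9}$$

*Reduction to one user.* In a user-local protocol, the probability of a transcript $y$ factors into terms that each depend on at most one record. Let $\nu_u(\cdot\mid y)$ be the posterior law of record $u$ under $\Pi_0$, and let $\psi_u=\sum_x\nu_u(x\mid y)\chi_\sigma(x)\in[-1,1]$. The factorization gives
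$$\frac{\Pi^\sigma_\pm(y)}{\Pi_0(y)}=\prod_u(1\pm\psi_u)\ge1-\sum_u|\psi_u| .$$
It follows that
$$\mathrm{TV}(\Pi^\sigma_\pm,\Pi_0)\le\sum_u\mathrm E_{\Pi_0}|\psi_u| .\tag{10}$$

*Bounding the posterior.* Fix $u$. Let $\Pi_x$ be the law of the transcript when record $u$ is $x$ and the other records are drawn from $U$. Two of our records differ in at most $2s$ entries. Iterating Definition 2 and averaging gives $\Pi_x(E)\le e^{2s}\Pi_0(E)+\delta'$, where $\delta'=2se^{2s}\delta$.

Apply this to $E_x=\{y:\Pi_x(y)>2e^{2s}\Pi_0(y)\}$. We obtain $\Pi_x(E_x)\le\Pi_x(E_x)/2+\delta'$, so $\Pi_x(E_x)\le2\delta'$.

Let $\nu'$ be the restriction of $\nu_u(\cdot\mid y)$ to the records $x$ with $y\notin E_x$. The discarded mass has expectation at most $2\delta'$, and $\nu'(x)\le2e^{2s}(2D)^{-s}$. For uniform $\sigma$, the products $\prod_h\sigma_{h,i_h}$ are orthonormal as $\mathbf i=(i_1,\dots,i_s)$ varies. Hence
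$$\mathrm E_\sigma\Big(\sum_x\nu'(x)\chi_\sigma(x)\Big)^2\le\sum_{\mathbf i}\Big(\sum_{\mathbf v}\nu'(\mathbf i,\mathbf v)\Big)^2\le\max_{\mathbf i}\sum_{\mathbf v}\nu'(\mathbf i,\mathbf v)\le2(e^2/D)^s .$$
Thus $\mathrm E_\sigma\mathrm E_{\Pi_0}|\psi_u|\le\sqrt2\,(e^2/D)^{s/2}+2\delta'$. Averaging (9) over $\sigma$ and using (10),
$$0.7\le2\sqrt2\,n\,(e^2/D)^{s/2}+4n\delta' .$$
Since $n\ge2^{s+3}$, we have $4n\delta'\le8se^{2s}n^{-4}\le0.01$. Rearranging, and using $e^2<8$, gives $n\ge\frac15(D/8)^{s/2}$. □
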